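\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Bh}{\hat{\mathcal B}}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\title{Sharp Error Bounds for Invariant Finite Belief Sets\\ in Simultaneous Perception-Action Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that designs its own observations, and pays for the information they carry, can confine itself to finitely many beliefs. Hibbard, Tanaka and Topcu bounded the resulting loss in terms of an unknown modulus of continuity of the value function. We remove this dependence and find the exact worst-case loss of every belief set. It is $\beta\rho/(1-\gamma)$, where $\beta$ is the price of information, $\gamma$ is the discount factor, and $\rho$ is the covering radius of the set in relative entropy. We then determine, up to absolute constants, the best accuracy attainable with $M$ beliefs on $n$ states, once $M$ exceeds a fixed exponential in $n$. It is $\beta M^{-2/(n-1)}/(1-\gamma)$ if the beliefs are chosen without knowledge of the model, and $\beta M^{-2/(n-1)}\big(1+\frac{\log n}{n(1-\gamma)}\big)$ if they may be tailored to it. The exponent cannot be improved even for a single model with two actions.
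\end{abstract}

\noindent\textit{Key words:} Rational inattention; Approximate dynamic programming; Minimax error.

\section{Introduction}

Sensing consumes time and energy, so an autonomous system has reason to observe only what affects its decisions. The simultaneous perception-action design (SPADE) problem of Hibbard, Tanaka and Topcu \cite{HTT} formalizes this trade-off. The agent selects both its actions and its observation kernel, and is charged for the directed information from states to observations. The problem has a Bellman equation on the belief simplex. To solve it approximately, \cite{HTT} allows only those kernels whose posteriors lie in a prescribed \emph{invariant finite belief set} (IFBS), which turns each Bellman update into a linear program.

The main theorem of \cite{HTT} bounds the error of this method in terms of the sample density and a modulus of continuity of the optimal value function. Convergence follows if that function is uniformly continuous, a property left open there. Even when it holds, the bound decays no faster than $M^{-1/(n-1)}\log M$ for $M$ beliefs on $n$ states. The same paper asks how the beliefs should be chosen.

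Several neighboring problems are well studied. Belief grids for partially observable Markov decision processes (POMDPs) appear in \cite{Lovejoy,SYL}; there the sensor is fixed. Dynamic choice with entropy costs is analyzed in \cite{SSM,MX}, and we use the description by posteriors that underlies \cite{MX}. A rollout scheme for a finite-horizon version, with a cost improvement guarantee, is given in \cite{HCS}.

The closest quantitative results concern \emph{channel upgrading}, the one-stage problem of replacing a channel by a more informative one with $M$ outputs. Kartowsky and Tal \cite{KT} showed that the added mutual information can be of order $M^{-2/(n-1)}$. Ordentlich and Tal \cite{OT} attained this power law, with the bound $128(n-1)\lfloor M^{1/(n-1)}\rfloor^{-2}$. The exponent below is thus familiar from the static problem. In a dynamic problem, however, the agent influences which beliefs it will face, and it need not pay for an approximation at every step.

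We first show that the value function is always uniformly continuous, and we identify the worst-case error of an arbitrary IFBS exactly. The answer involves neither the costs nor the dynamics. We then find the minimax error with $M$ beliefs, with the correct dependence on $M$, $n$, $\beta$ and $\gamma$ simultaneously. Tailoring the beliefs to the model improves the worst-case error by a factor of order $\min\{1/(1-\gamma),\,n/\log n\}$, and by no more. The converse is the main technical step. It uses a model in which an agent with small loss must imitate a random walk on an expander graph. Finally, we give lower bounds for two explicit models with two actions.

\section{Notation}

Logarithms are natural. We write $\Delta(S)$ for the simplex on $S$, $e_s$ for its vertices, $H$ for entropy and $D$ for relative entropy. Throughout, $n=|S|\ge2$ and $d=n-1$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We write $x\asymp y$ when $x/y$ lies between two positive absolute constants. Products, quotients and roots of vectors are entrywise.

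\section{Simultaneous Perception-Action Design}

\subsection{Perception Model}

Fix $S$, a price $\beta>0$ and a discount factor $\gamma\in[0,1)$. A model $\mathcal M$ consists of a finite action set $A$ and, for each action, a cost vector $C_a=C(\cdot,a)\ge0$ and a column-stochastic transition matrix $P_a$. At time $t$ the agent holds a prior $b_t$, selects a kernel, observes $z_t$, forms the posterior $p_t$ and takes an action $a_t$. Its next prior is $P_{a_t}p_t$. It minimizes
\[
\sum\nolimits_{t\ge1}\gamma^{t-1}\big(\beta I(s_t;z_t\,|\,z_{1:t-1})+\E\,C(s_t,a_t)\big).
\]

A \emph{split} of $b$ is a finitely valued random belief $p$ with $\E p=b$. As in \cite{KG}, splits are exactly the posteriors of kernels with finitely many outputs: the kernel $\mathcal P(z|s)=\alpha_zp^z(s)/b(s)$ produces $p^z$ with probability $\alpha_z$. The information acquired is $\E D(p\|b)=H(b)-\E H(p)$. The Bellman operator of \cite{HTT} is therefore
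\begin{align}
(TV)(b)&=\beta H(b)+\inf_{\text{splits }p\text{ of }b}\E\big[\hat V(p)-\beta H(p)\big],\label{eq:T}\\
\hat V(p)&=\min_{a\in A}\big\{C_a^\top p+\gamma V(P_ap)\big\}.\nonumber
\end{align}
Infinite observation spaces give the same infimum, because the mean of a bounded random vector lies in the convex hull of its range. The operator $T$ is monotone and is a $\gamma$-contraction on bounded functions. Its fixed point is the optimal value $V^*$.

\subsection{Regularity of the Value Function}

The following lemma settles the continuity question of \cite{HTT}.

\begin{lemma}\label{lem:reg}
In every model, $V^*$ and $\hat V^*$ are concave and $V^*-\beta H$ is convex. If $t=\frac12\|b-b'\|_1$, then
\[
|V^*(b)-V^*(b')|\le\frac{t\max_{s,a}C(s,a)}{1-\gamma}+\beta\big((1+t)\log(1+t)-t\log t\big).
\]
For $V=V^*$, the infimum in \eqref{eq:T} is attained by a split with at most $n$ values.
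\end{lemma}
\pf See Appendix~\ref{app:lemmas}. $\Box$

\section{Error of Invariant Finite Belief Sets}

\subsection{The Restricted Problem}

Let $\Bh$ be a finite set of posteriors and let $\mathcal B=\{P_ag:g\in\Bh,\ a\in A\}$ be the corresponding priors. We retain the standing requirement of \cite{HTT}, which ensures that every belief has a split with values in $\Bh$.

\begin{assumption}
Every posterior set under consideration contains all vertices $e_s$.
\end{assumption}

Define $\tilde T$ by allowing only splits with values in $\Bh$ in \eqref{eq:T}, and let $\tilde V^*$ be its fixed point. Since $\tilde TV$ depends only on $V|_{\mathcal B}$, the value iteration of \cite{HTT} converges to $\tilde V^*|_{\mathcal B}$. The value $\tilde V^*$ is attained by a strategy in which the split is a function of the prior and the action is a function of the posterior. We call this the \emph{IFBS strategy}. Its error is
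\[
\err(\mathcal M,\Bh)=\max_{b\in\mathcal B}|\tilde V^*(b)-V^*(b)|.
\]
Theorem 3 of \cite{HTT} bounds this quantity by
\begin{equation}\label{eq:old}
\frac1{1-\gamma}\Big(\gamma\hat\delta+\beta n\hat\epsilon|\log\hat\epsilon|+\hat\epsilon\beta\!\!\sum_{s:\,b(s)>0}\!\!|\log b(s)|+\hat\epsilon\sum_{s,a}C(s,a)\Big).
\end{equation}
Here $b$ ranges over $\mathcal B$, the density parameter is
\[
\hat\epsilon=\sup_{p\in\Delta(S)}\min\{\|p-g\|_\infty:g\in\Bh,\ \operatorname{supp}g\subseteq\operatorname{supp}p\},
\]
and $\hat\delta$ bounds the variation of $V^*$ over distances $n\hat\epsilon$.

\subsection{Approximation of Value Functions}

We measure a posterior set $G$ by its \emph{covering radius}
\[
\rho(G)=\sup_{r\in\Delta(S)}\min_{g\in G}D(g\|r).
\]
Let $\gap_G(b)$ be the least information $H(b)-\E H(g)$ acquired by a split $g$ of $b$ with values in $G$.

\begin{lemma}\label{lem:rho}
We have $\sup_b\gap_G(b)=\rho(G)$. Moreover, $\rho(\Bh)\le3n\hat\epsilon$.
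\end{lemma}
\pf See Appendix~\ref{app:lemmas}. $\Box$

\begin{theorem}\label{thm:any}
For every model, every posterior set $\Bh$ and every $b\in\Delta(S)$,
\begin{equation}\label{eq:new}
0\le\tilde V^*(b)-V^*(b)\le\frac{\beta\rho(\Bh)}{1-\gamma}\le\frac{3\beta n\hat\epsilon}{1-\gamma}.
\end{equation}
Furthermore, $\sup_{\mathcal M}\err(\mathcal M,\Bh)=\beta\rho(\Bh)/(1-\gamma)$ for every $\Bh$.
\end{theorem}
\pf Let $G$ be a posterior set and let $p$ be an optimal split of $b$. Conditionally on $p$, split $p$ into a belief $g\in G$ that attains $\gap_G(p)$. Then $g$ is a split of $b$, and $\E H(p)-\E H(g)\le\rho(G)$ by Lemma~\ref{lem:rho}. Concavity gives $\E\hat V^*(g)\le\E\hat V^*(p)$. Hence
\begin{equation}\label{eq:refine}
\beta H(b)+\E\big[\hat V^*(g)-\beta H(g)\big]\le V^*(b)+\beta\rho(G).
\end{equation}
Taking $G=\Bh$ yields $V^*\le\tilde TV^*\le V^*+\beta\rho(\Bh)$. Since $\tilde T$ is monotone and $\tilde T(V+x)=\tilde TV+\gamma x$ for constants $x$, iteration proves \eqref{eq:new}.

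For the last claim, take one action, of zero cost, that sends every state to a fixed distribution $b$. Then $\mathcal B=\{b\}$, $V^*=0$ and $\tilde V^*(b)=\beta\gap_{\Bh}(b)/(1-\gamma)$. Now take the supremum over $b$. $\Box$

When $\hat\epsilon\le e^{-3}$, the last bound in \eqref{eq:new} is at most the contribution of the second term of \eqref{eq:old} alone.

\begin{remark}
The argument in \cite{HTT} moves each posterior to a nearest element of $\Bh$. This need not preserve the mean of the posteriors, as an observation kernel must. Splitting a second time does preserve it, and our proofs do not use \eqref{eq:old}.
\end{remark}

\subsection{Optimal Choice of the Belief Set}

We now ask how small the error can be made with $M$ posteriors. There are two versions of the question, according to whether the set is chosen before or after the model:
\[
\mathcal E_{\rm fixed}(M)=\inf_{|\Bh|\le M}\sup_{\mathcal M}\err(\mathcal M,\Bh),\qquad
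\mathcal E_{\rm tailored}(M)=\sup_{\mathcal M}\inf_{|\Bh|\le M}\err(\mathcal M,\Bh).
\]
The suprema are over all finite action sets, costs and transition matrices. Theorem~\ref{thm:any} reduces the first version to a covering problem, which is solved by a uniform grid in the coordinates $\sqrt{b(s)}$.

\begin{lemma}\label{lem:grid}
For $0<\epsilon\le1$ there is an explicit posterior set $G$ with $\rho(G)\le\epsilon$ and $|G|\le(86/\sqrt\epsilon)^d$. Every posterior set satisfies $\rho(G)\ge|G|^{-2/d}/16$.
\end{lemma}
\pf See Appendix~\ref{app:lemmas}. $\Box$

The one-action model in the proof of Theorem~\ref{thm:any} gives no lower bound for tailored sets, since adding the single belief $b$ removes its error. We need a model that is hard for all sets of a given size at once.

\begin{lemma}\label{lem:hard}
For every $M\ge n$ there is a model in which every posterior set with $|\Bh|\le M$ satisfies
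\[
\err(\mathcal M,\Bh)\ge c\,\beta M^{-2/d}\Big(1+\frac{\log n}{n(1-\gamma)}\Big).
\]
\end{lemma}
\pf See Appendix~\ref{app:hard}. $\Box$

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$, $\beta>0$, $\gamma\in[0,1)$ and $M\ge1290^{\,n-1}$,
\begin{align*}
\mathcal E_{\rm fixed}(M)&\asymp\frac{\beta M^{-2/(n-1)}}{1-\gamma},\\
\mathcal E_{\rm tailored}(M)&\asymp\beta M^{-2/(n-1)}\Big(1+\frac{\log n}{n(1-\gamma)}\Big).
\end{align*}
The implied constants are absolute. Both upper bounds hold at every belief in $\Delta(S)$.
\end{theorem}
\pf The first statement follows from Theorem~\ref{thm:any} and Lemma~\ref{lem:grid}, with $\epsilon=86^2M^{-2/d}$. The lower bound in the second is Lemma~\ref{lem:hard}.

For the remaining bound, we let the agent return to the grid only periodically. Periodic restarts serve a similar purpose for zero-delay codes in \cite{WLY}. Take $G$ from Lemma~\ref{lem:grid} with $\epsilon=1290^2M^{-2/d}$, so that $|G|\le M/15^d$, and put $L=\lceil n/\log n\rceil$. For each posterior $p$, fix an action $a(p)$ attaining $\hat V^*(p)$. Fix also an optimal split of $P_{a(p)}p$ with at most $n$ values, and call these values the children of $p$. Let $\Bh$ consist of $G$ and its descendants through $L-1$ generations. Then
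\[
|\Bh|\le2n^{L-1}|G|\le2e^n|G|\le15^d|G|\le M.
\]

Write $f=\tilde V^*-V^*\ge0$. From an arbitrary prior $b_1$, use the split in \eqref{eq:refine} once and the fixed optimal splits for the next $L-1$ steps, always taking the action $a(p_t)$. All of these splits have values in $\Bh$. The equation $\tilde V^*=\tilde T\tilde V^*$ therefore gives
\[
f(b_1)\le\beta\epsilon+\gamma\E f(b_2),\qquad \E f(b_t)\le\gamma\E f(b_{t+1})\quad(2\le t\le L).
\]
Thus $\sup f\le\beta\epsilon+\gamma^L\sup f$. Since $1-\gamma^L\ge L\gamma^L(1-\gamma)$,
\[
\sup f\le\frac{\beta\epsilon}{1-\gamma^L}\le\beta\epsilon\Big(1+\frac1{L(1-\gamma)}\Big),
\]
and the result follows. $\Box$

\section{Examples: Models with Two Actions}

The model of Lemma~\ref{lem:hard} depends on $M$, and its number of actions grows with $M$. We now give two small models that are hard for all $M$. The first shows that the exponent in Theorem~\ref{thm:main} is optimal for a single model. In the second, at the expense of one dimension, the loss arises from every prior in $\mathcal B$ and accumulates over the horizon.

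\begin{theorem}\label{thm:two}
There are models with $n$ states and two actions, independent of $\gamma$ and $M$, such that the following hold for every $\gamma$, every $M$ and every posterior set with $|\Bh|\le M$.
\begin{itemize}
\item[(a)] For $n\ge2$, the first model has $\err(\mathcal M,\Bh)\ge c\,n^{-4}\beta M^{-2/(n-1)}$.
\item[(b)] For $n\ge3$, the second model satisfies, at every $b\in\mathcal B$,
\[
\tilde V^*(b)-V^*(b)\ge c\,n^{-4}\,\frac{\beta\,\gamma^{\lceil\log_2M\rceil}}{1-\gamma}\,M^{-2/(n-2)}.
\]
\end{itemize}
\end{theorem}
\pf Both models have $A=\{0,1\}$ and record past actions in the binary digits of the belief. For $m\ge1$, let $\lambda=2^{-1/m}$, so that $1-\lambda\ge1/(2m)$, and let $\Sigma$ be the cyclic shift on $\mathbb R^m$. The $2^r$ vectors
\begin{equation}\label{eq:digits}
v(w)=\sum\nolimits_{j=0}^{r-1}w_j\lambda^j\Sigma^je_1,\qquad w\in\{0,1\}^r,
\end{equation}
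are at mutual $\ell_1$ distance at least $\lambda^r$. Indeed, successive weights within one coordinate have ratio $1/2$, and all weights exceed $\lambda^r$.

(a) Let $m=n-1$, $S=\{0,\dots,m\}$ and $C=0$, so that $V^*=0$. Under action $a$, the state jumps to $a$ with probability $1-\lambda$. Otherwise, state $0$ stays fixed and the states $1,\dots,m$ shift cyclically. Each $P_a$ contracts $\ell_1$ distances by the factor $\lambda$.

Suppose that the error is $\beta\epsilon$. Since $\tilde V^*(b)\ge\beta\min_{g\in\Bh}D(g\|b)$, Pinsker's inequality puts every $b\in\mathcal B$ within $\sqrt{2\epsilon}$ of $\Bh$. By induction, every image of $e_0$ under a product of the matrices $P_a$ is within $\sqrt{2\epsilon}/(1-\lambda)$ of $\Bh$. On $\{1,\dots,m\}$, the images under $r$ factors are the vectors $(1-\lambda)v(w)$. Choose $r$ with $M<2^r\le2M$. Two of these images share a nearest element of $\Bh$, so $2\sqrt{2\epsilon}\ge(1-\lambda)^2\lambda^r$. As $\lambda^{2r}\ge M^{-2/m}/4$, this proves (a).

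(b) Let $m=n-2$, $S=\{*,0,\dots,m\}$, $\delta=(1-\lambda)/2$ and $\delta_a=(a+\frac12)\delta$. Under action $a$, every state moves to $*$ with probability $\delta$. Otherwise, $*$ moves to $a$, state $0$ stays fixed, and each of $1,\dots,m$ moves to its cyclic successor with probability $\lambda/(1-\delta_a)$ and to $0$ with the remaining probability. Set $C(*,a)=-\beta\log\delta_a$, and $C(s,a)=-\beta\log(1-\delta_a)$ for $s\ne*$.

Every predicted belief has $b(*)=\delta$. For such a belief, put $b^a=\delta_ae_*+(1-\delta_a)\,b(\cdot\,|\,s\ne*)$. A split $p$ of $b$, followed by an action $a$ depending on $p$, has stage cost
\[
\E\big[\beta D(p\|b)+C_a^\top p\big]=\beta H(\delta,1-\delta)+\beta\,\E D(p\|b^a).
\]
The last term can be made zero, since $b=(b^0+b^1)/2$. Thus, along the IFBS strategy started at $b\in\mathcal B$,
\begin{equation}\label{eq:regret}
\tilde V^*(b)-V^*(b)=\beta\sum\nolimits_{t\ge1}\gamma^{t-1}D_t,\qquad D_t=\E D(p_t\|b_t^{a_t}).
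\end{equation}
Let $\eta_t=\|p_t-b_t^{a_t}\|_1$, so that $\E\eta_t^2\le2D_t$. The vector $x_t=(b_t(1),\dots,b_t(m))/(1-\delta)$ obeys
\begin{equation}\label{eq:rec}
\|x_{t+1}-\lambda\Sigma x_t-a_t\delta_1e_1\|_1\le\eta_t.
\end{equation}
Also, $\E[p_t(*)\,|\,z_{1:t-1}]=\delta$ implies
\begin{equation}\label{eq:bias}
\big|\Pr(a_t=1\,|\,z_{1:t-1})-\tfrac12\big|\le\E[\eta_t\,|\,z_{1:t-1}]/\delta.
\end{equation}

Take $r=\lceil\log_2M\rceil+1$ and $t\ge r$, and condition on $z_{1:t-r}$. The vector $x_{t+1}$ is a function of $p_t$, so it has at most $M$ possible values. Call a word $w$ \emph{covered} if $\lambda^r\Sigma^rx_{t-r+1}+\delta_1v(w)$ is at distance less than $\delta_1\lambda^r/2$ from one of them. By the separation of \eqref{eq:digits}, at most half of the words are covered. If $(a_t,\dots,a_{t-r+1})$ is not covered, then \eqref{eq:rec} gives $\sum_{j<r}\lambda^j\eta_{t-j}\ge\delta_1\lambda^r/2$.

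Couple these $r$ actions successively with independent fair bits, using \eqref{eq:bias}. Averaging over the conditioning and applying Markov's inequality, we obtain
\[
\frac12\le\frac2{\delta_1\lambda^r}\sum_{j<r}\lambda^j\E\eta_{t-j}+\frac1\delta\sum_{j<r}\E\eta_{t-j}\le\frac3{\delta\lambda^r}\sum_{j<r}\lambda^j\E\eta_{t-j}.
\]
By the Cauchy--Schwarz inequality, $\sum_{j<r}\lambda^jD_{t-j}\ge\delta^3\lambda^{2r}/36$. Multiplying by $\gamma^{t-1}$ and summing over $t\ge r$ gives
\[
\frac1{2\delta}\sum_{t\ge1}\gamma^{t-1}D_t\ge\frac{\delta^3\lambda^{2r}}{36}\,\frac{\gamma^{r-1}}{1-\gamma}.
\]
Since $\delta\ge1/(4m)$ and $\lambda^{2r}\ge M^{-2/m}/16$, claim (b) follows from \eqref{eq:regret}. $\Box$

\section{Conclusion and Future Work}

The method of invariant finite belief sets converges in every finite model, and the covering radius in relative entropy gives its worst-case error exactly. A grid in square-root coordinates is optimal, up to an absolute constant, among sets chosen in advance. Knowledge of the model improves the worst-case error by a factor of order $\min\{1/(1-\gamma),n/\log n\}$ and leaves the exponent unchanged.

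Two questions remain. First, the tailored set in Theorem~\ref{thm:main} is defined through $V^*$, and we have not studied the cost of computing it. Second, for a bounded number of actions, our bounds on the part of the error that grows like $1/(1-\gamma)$ have the exponents $2/(n-1)$ and $2/(n-2)$. We do not know the true exponent in that case. We have made no attempt to optimize the absolute constants.

\appendix

\section{Proofs of Lemmas \ref{lem:reg}--\ref{lem:grid}}\label{app:lemmas}

\textbf{Proof of Lemma~\ref{lem:reg}:}
Concavity follows by the induction familiar from POMDPs \cite{SS}. If $V$ is concave, then so are $\hat V$ and its homogeneous extension $\bar V(x)=\|x\|_1\hat V(x/\|x\|_1)$ to $x\ge0$. In terms of kernels,
\[
(TV)(b)=\inf_{\mathcal P}\Big\{\beta I(b,\mathcal P)+\sum\nolimits_z\bar V\big(b\,\mathcal P(z|\cdot)\big)\Big\},
\]
where the mutual information $I(b,\mathcal P)$ is concave in $b$. Thus $TV$ is an infimum of concave functions. Iterating from $V=0$ shows that $V^*$, and hence $\hat V^*$, is concave. By \eqref{eq:T}, $V^*-\beta H$ is the convex envelope of $\hat V^*-\beta H$, so it is convex.

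For continuity we use the mixing argument of Alicki and Fannes \cite{AF}, in the form given by Winter \cite{Winter}. For $t>0$, define beliefs $\nu=(b'-b)_+/t$ and $\nu'=(b-b')_+/t$. Then $\mu=(b+t\nu)/(1+t)=(b'+t\nu')/(1+t)$. The entropy of a mixture exceeds the average entropy by at most the entropy of the weights. The two properties just proved therefore give
\[
\frac{V^*(b)+tV^*(\nu)}{1+t}\le V^*(\mu)\le\frac{V^*(b')+tV^*(\nu')}{1+t}+\beta H\Big(\frac1{1+t},\frac t{1+t}\Big).
\]
Never observing is feasible, so $0\le V^*\le\max C/(1-\gamma)$. Rearranging, and exchanging $b$ with $b'$, yields the stated modulus.

Finally, $n$ points suffice to form a convex envelope in dimension $n-1$ \cite[Corollary 17.1.5]{Rock}. The infimum over such splits is attained by continuity and compactness. $\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:rho}:}
A split $g$ of $b$ acquires information $\E D(g\|b)$, so $\gap_G(b)\ge\min_{g\in G}D(g\|b)$. Conversely, linear programming duality provides $y\in\mathbb R^S$ with $y^\top g\ge H(g)$ for all $g\in G$ and $\gap_G(b)=H(b)-y^\top b$. Put $Z=\sum_se^{-y(s)}$ and $r=e^{-y}/Z$. For every belief $p$,
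\[
D(p\|r)=y^\top p-H(p)+\log Z.
\]
Taking $p=b$, and then $p\in G$, gives $\gap_G(b)\le\log Z\le\min_{g\in G}D(g\|r)\le\rho(G)$.

For the second claim, fix $r$, and let $\theta=\min\{\hat\epsilon,1/(2n)\}$ and $S'=\{s:r(s)\ge\theta\}$. Then $r(S')\ge1-n\theta$. Let $r'=r(\cdot|S')$, and take $g\in\Bh$ supported in $S'$ with $\|g-r'\|_\infty\le\hat\epsilon$. The inequality $D\le\log(1+\chi^2)$ gives
\[
D(g\|r)=D(g\|r')-\log r(S')\le\log(1+n\hat\epsilon^2/\theta)-\log(1-n\theta).
\]
With $x=n\hat\epsilon$, the right side is $\log\frac{1+x}{1-x}$ for $x\le\frac12$ and $\log(2+4x^2)$ for $x>\frac12$. In both cases it is at most $3x$. $\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:grid}:}
Let $R=4\sqrt{n/\epsilon}$. To each belief $r$ associate
\[
k=\lfloor R\sqrt r\rfloor\in\mathbb Z^S,\qquad x=k^2/R^2,\qquad w=\|x\|_1,\qquad g=x/w.
\]
Here $w\ge(1-\sqrt n/R)^2\ge9/16$. Let $G$ be the set of all such $g$; it contains the vertices. Since $x\le r$ and $\sqrt r-\sqrt x\le1/R$, summing over the support of $r$ gives
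\begin{align*}
wD(g\|r)&\le wD(g\|r)+w\log w-w+1=\sum_s\Big(x(s)\log\frac{x(s)}{r(s)}-x(s)+r(s)\Big)\\
&\le\sum_s\frac{(r(s)-x(s))^2}{r(s)}\le\frac{4n}{R^2}=\frac\epsilon4.
\end{align*}
Hence $\rho(G)\le\epsilon$.

The cubes $k+[0,1)^n$ are disjoint, and they lie in the positive orthant between the spheres of radii $R\pm\sqrt n$. The Euclidean unit ball has volume at most $(2\pi e/n)^{n/2}$. Therefore
\[
|G|\le2^{-n}\Big(\frac{2\pi e}n\Big)^{n/2}2n^{3/2}(R+\sqrt n)^d
=2n\Big(\frac{\pi e}2\Big)^{n/2}\Big(1+\frac4{\sqrt\epsilon}\Big)^d\le\Big(\frac{86}{\sqrt\epsilon}\Big)^d,
\]
where the last step uses $2n\le4^d$ and $n/2\le d$.

For the converse, recall that $\|\sqrt g-\sqrt r\|_2^2\le D(g\|r)$. Applying all sign changes to the vectors $\sqrt g$, we cover the unit sphere by $2^n|G|$ balls of radius $\sqrt{\rho(G)}$. Surface area is monotone under inclusion of convex bodies, so each ball covers at most a fraction $\rho(G)^{d/2}$ of the sphere. Thus $1\le4^d|G|\rho(G)^{d/2}$. $\Box$

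\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

By scaling the costs, we may assume $\beta=1$. The priors of our model are indexed by the vertices of an expander. We show that the loss in one step controls the divergence of the agent's next vertex from a step of a random walk. An agent with $M$ posteriors stays in a small set of vertices, which the walk is unlikely to do.

\subsection{The Graph}

On the projective line over a prime field, let $\sigma_0(x)=-1/x$ and $\sigma_1(x)=-1/(x+1)$. The graphs generated by $x\mapsto-1/x$ and $x\mapsto x+1$ form an expander family \cite[Theorem 4.4.2]{Lub}. Since $\sigma_0\sigma_1(x)=x+1$, there is an absolute $\kappa>0$ such that
\[
\max\nolimits_{j\in\{0,1\}}\|f\circ\sigma_j-f\|_2\ge\kappa
\]
for every function $f$ of mean zero and norm one.

Let $W_0f=(f\circ\sigma_0+f\circ\sigma_1)/2$, and let $\Pi$ be the projection onto constants. As $\sigma_0^2=\sigma_1^3=\mathrm{id}$, the vector $W_0^4f$ is an average of sixteen unit vectors that include $f$, $f\circ\sigma_0$ and $f\circ\sigma_1$. Its norm is thus at most $1-c$. Hence there is an absolute integer $\ell$ with $\|W_0^\ell-\Pi\|\le1/8$ in operator norm.

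By Bertrand's postulate, choose the prime so that the number $K$ of vertices satisfies $e^{2n}M\le K\le3e^{2n}M$. Let $q$ be the largest power of two with $2(q-1)\le n$. Then $\max\{2,n/4\}\le q\le n$, so $\log q\ge\frac13\log n$. For a vertex $i$ and a binary word $j$ of length $\log_2q$, let $N(i,j)$ be the result of applying the corresponding maps $\sigma_0,\sigma_1$ to $i$. For uniform $j$, this transition has the doubly stochastic matrix $W=W_0^{\log_2q}$, and
\begin{equation}\label{eq:mix}
\|W^\ell-\Pi\|\le q^{-3}.
\end{equation}

\subsection{The Model}

On $\mathbb R^S$, use the inner product $\langle x,y\rangle=\frac1n\sum_sx(s)y(s)$, with norm $|x|$. Put
\begin{equation}\label{eq:h}
h=K^{-1/d}/338\ge cM^{-1/d}.
\end{equation}
We claim that $[\frac12,2]^S$ contains $K$ unit vectors at mutual distance at least $h$. Take a maximal such family, of size $K'$. If $x\in[1,2]^S$, then $x/|x|\in[\frac12,2]^S$ is within $h$ of some member $u$. So $x$ is within $3h$ of $(1+kh)u$ for an integer $0\le k\le1/h$. A ball of radius $3h$ in this norm has volume at most $(13h)^n$. Thus $1\le(2K'/h)(13h)^n\le K'(338h)^d$, which proves the claim. Label $K$ of these vectors $u_i$ by the vertices, and define beliefs $b_i=u_i^2/n$.

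Delete the all-ones column from the Sylvester--Hadamard matrix of order $q$, and index its rows $y_j$ by the words $j$. Set $\chi_j=(y_j,-y_j,0,\dots,0)\in\mathbb R^S$. Then $\sum_s\chi_j(s)=0$ and $\sum_j\chi_j=0$. For every distribution $\nu$ on words,
\begin{equation}\label{eq:had}
\Big|\sum\nolimits_j\nu_j\chi_j\Big|^2=\frac2n\Big(q\sum\nolimits_j\nu_j^2-1\Big)\ge\frac2n\big(\log q-H(\nu)\big).
\end{equation}

The actions are the pairs $a=(i,j)$. Associate with them the vectors
\[
\phi_{ij}=u_i+\frac h8\,\frac{\chi_j}{u_i}\in\Big[\frac14,\frac94\Big]^S.
\]
The vector $\phi_{ij}-u_i$ is orthogonal to $u_i$ and has norm at most $h/4$. The distance $r_{ii'}=|u_i-u_{i'}|$ is either zero or at least $h$. It follows that
\begin{equation}\label{eq:inner}
\langle u_i,\phi_{ij}\rangle=1,\qquad
\langle u_i,\phi_{i'j}\rangle\le1-\frac{r_{ii'}^2}2+\frac{hr_{ii'}}4\le1-\frac{r_{ii'}^2}4.
\end{equation}

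Let $F(b)$ be the infimum of
\begin{equation}\label{eq:static}
I(s;z)-\E\log\phi_{a(z)}(s),\qquad s\sim b,
\end{equation}
over kernels and action rules $a(z)$. In our model, action $a$ sends every state to the distribution $b_{N(a)}$ and has cost
\[
C(s,a)=-\log\phi_a(s)-\gamma F(b_{N(a)}).
\]
Then $TF=F$, so $V^*=F$. Adding a constant makes the costs nonnegative without changing $\tilde V^*-V^*$, and we omit that constant. Since $N$ is onto, every $b_i$ belongs to $\mathcal B$.

\subsection{The Loss in One Step}

Fix $\Bh$ with $|\Bh|\le M$, and consider its IFBS strategy at the prior $b_i$. Let $R_i$ be its value of \eqref{eq:static} minus $F(b_i)$. Let $\alpha$ be the law of its action $(i',j)$, let $\nu$ be the law of $j$, and put $\bar\phi=\sum_a\alpha_a\phi_a$.

As in Blahut's variational formula \cite{Blahut}, Jensen's inequality conditional on $s$ gives
\[
I(s;z)-\E\log\phi_{a(z)}(s)=-\E\log\frac{\Pr(z)\phi_{a(z)}(s)}{\mathcal P(z|s)}\ge-\sum_sb_i(s)\log\bar\phi(s).
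\]
On the other hand, $\mathcal P(j|s)=\phi_{ij}(s)/(qu_i(s))$ is a kernel, and its output is uniform by \eqref{eq:inner}. Following it by the action $(i,j)$ shows that $F(b_i)\le-\sum_sb_i(s)\log u_i(s)$. Now $-\log x\ge1-x+(x-1)^2/9$ for $0<x\le9/2$. Applying this to $x=\bar\phi(s)/u_i(s)$ and using \eqref{eq:inner}, we find
\begin{equation}\label{eq:one}
R_i\ge1-\langle u_i,\bar\phi\rangle+\tfrac19|\bar\phi-u_i|^2\ge\tfrac14\E_\alpha r_{ii'}^2+\tfrac19|\bar\phi-u_i|^2.
\end{equation}

We have $|\phi_{i'j}-\phi_{ij}|\le\frac32r_{ii'}$ and $u_i\le2$. Hence
\[
\frac h{16}\Big|\sum\nolimits_j\nu_j\chi_j\Big|\le\Big|\sum\nolimits_j\nu_j\phi_{ij}-u_i\Big|\le|\bar\phi-u_i|+\tfrac32\E_\alpha r_{ii'}\le6\sqrt{R_i}.
\]
Together with \eqref{eq:had}, this yields
\begin{equation}\label{eq:ent}
\log q-H(\nu)\le4608\,nR_i/h^2.
\end{equation}

We now define a reference walk that allows for rare actions with $i'\ne i$. For $i'\ne i$, put $J(i,i')=\exp(-\Lambda nr_{ii'}^2/h^2)$. By comparing volumes, at most $(2k+3)^n\le5^{kn}$ vertices $i'$ satisfy $kh\le r_{ii'}<(k+1)h$, for each integer $k\ge1$. A sufficiently large absolute constant $\Lambda$ therefore ensures
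\[
\sum_{i'\ne i}J(i,i')\le\sum_{k\ge1}(5e^{-\Lambda})^{kn}\le\zeta,\qquad\text{where }\zeta=\frac1{100\ell n}.
\]
Choose the diagonal so that $J$ is stochastic. Then $J$ is symmetric, $\|J-\mathrm{Id}\|\le2\zeta$ and $-\log J(i,i)\le2\zeta$. The reference walk has the doubly stochastic matrix $Q=JW$.

Let $Q'(i,\cdot)$ be the law of the agent's next vertex $N(i',j)$. The map $N$ carries $\alpha$ to $Q'(i,\cdot)$, and it carries $J(i,\cdot)\otimes\mathrm{uniform}$ to $Q(i,\cdot)$. By data processing, the bound $H(\alpha)\ge H(\nu)$, \eqref{eq:one} and \eqref{eq:ent},
\begin{align}
D\big(Q'(i,\cdot)\|Q(i,\cdot)\big)&\le-\E_\alpha\log J(i,i')+\log q-H(\alpha)\nonumber\\
&\le(4\Lambda+4608)\,nR_i/h^2+2\zeta.\label{eq:kl}
\end{align}

\subsection{Accumulation of the Loss}

Start the agent at a uniformly random vertex $i_1$. Its vertices $i_1,i_2,\dots$ form a Markov chain with matrix $Q'$. Its action is a function of its posterior, so $i_2,i_3,\dots$ all lie in a set $U$ with $|U|\le M\le e^{-2n}K$.

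We bound the probability of this confinement under $Q$ by the expander-walk argument of \cite{AKS}. Let $\Pi_U$ be the coordinate projection onto $U$. Since $J$ and $W$ have norm one, $\|Q^\ell-W^\ell\|\le2\ell\zeta$. With \eqref{eq:mix}, this gives
\[
\|\Pi_UQ^\ell\Pi_U\|\le q^{-3}+2\ell\zeta+|U|/K\le1/q.
\]
The reference walk with a uniform start thus has $i_2,i_{2+\ell},\dots,i_{2+k\ell}\in U$ with probability at most $e^{-2n}q^{-k}$. For the agent, this event has probability one.

Fix $\tau\ge1$ and take $k=\lfloor(\tau-1)/\ell\rfloor\ge\tau/\ell-1$. The divergence between the two laws of $(i_1,\dots,i_{\tau+1})$ is then at least
\[
2n+k\log q\ge n+\tau(\log q)/\ell.
\]
The chain rule and \eqref{eq:kl} bound the same divergence from above. Since $2\zeta\le(\log q)/(2\ell)$ and $\log q\ge\frac13\log n$, we conclude that
\begin{equation}\label{eq:sum}
\sum_{t=1}^\tau\E R_{i_t}\ge c\,h^2\Big(1+\frac{\tau\log n}n\Big)\qquad\text{for every }\tau\ge1.
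\end{equation}

Finally, the definitions of $C$ and $R_i$ give
\[
(\tilde V^*-V^*)(b_i)=R_i+\gamma\sum\nolimits_{i''}Q'(i,i'')\,(\tilde V^*-V^*)(b_{i''}).
\]
Multiply \eqref{eq:sum} by $(1-\gamma)\gamma^{\tau-1}$ and sum over $\tau$ to obtain
\[
\frac1K\sum_i(\tilde V^*-V^*)(b_i)=\sum_{t\ge1}\gamma^{t-1}\E R_{i_t}\ge c\,h^2\Big(1+\frac{\log n}{n(1-\gamma)}\Big).
\]
The left side is at most $\err(\mathcal M,\Bh)$, so the lemma follows from \eqref{eq:h}. $\Box$

\end{document}
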